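# Discovery versus Design in Omnibus Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal bundles projects into a proposal, which an agent approves if its expected value to him is nonnegative. We ask how much she loses by discovering project values separately rather than designing an arbitrary joint experiment. Suppose values are independent, with any distributions of finite mean, and her payoff is a sum of project weights. Then she can secure a fraction $1-1/e-6/\sqrt{n^*}$ of the optimum while revealing all but one value on average, where $n^*$ is the optimal payoff divided by the largest weight. No sequence of single-project experiments improves on the constant $1-1/e$. Under the same assumptions, $k+1$ pass/fail trial balloons fixed in advance secure $1-1/e$ of the payoff from privately and adaptively inspecting $k$ projects, less $2k+3$ times the largest weight. With correlated values no constant guarantee holds in general. Under any log-concave prior, however, full discovery secures $1/e$ of the optimum, and this is tight for normal priors.

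*JEL Classification:* D72, D82, D83

## 1. Introduction

A proposer who needs one vote on many projects seldom gets to design one study of all of them. A spending bill is costed program by program. A laboratory seeking renewal reports a pilot for each line of work. A division requests its budget after showing a few prototypes. In each case evidence is produced project by project, and the proposer's other tool is the choice of what goes into the package. Sapiro-Gheiler (2022) models this process as public *discovery* of project values followed by bundling, and shows with two normal projects that it can pay to test a disfavored "trial balloon." Bayesian persuasion would instead let the proposer *design* any experiment on the whole vector of values. With $N$ projects, that problem has an $N$-dimensional state and $2^N$ possible proposals. Is discovery a mild restriction, or does it forfeit almost everything as proposals grow complex?

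We give sharp bounds on the loss that do not deteriorate with $N$. Our main result assumes independent values and an additive payoff for the principal, but places no restriction on the distributions beyond finite means. Full discovery can then be nearly worthless. A small change repairs it: for each project, report only "pass" if its value is in an upper tail, and reveal the value otherwise. The tails come from a separable concave program, and on average at most one project passes. This rule secures a fraction $1-1/e-6/\sqrt{n^*}$ of the optimal design payoff. With equal weights, $n^*$ is the expected number of projects approved under optimal design, so the guarantee tends to about 63 percent for large proposals. No policy that tests one project at a time guarantees more, even if the tests are arbitrary, repeated and adaptive.

The reason is that any acceptable proposal can be treated as having a single *sponsor*, a project whose upside pays for the rest. Joint design lets potential sponsors take turns. Separate tests sometimes produce two sponsors and sometimes none, and for large proposals this failure to coordinate accounts for the whole worst-case loss. The same accounting applies when only a few tests are available. With independent values and additive payoffs, $k+1$ pass/fail trial balloons chosen in advance secure $1-1/e$ of the payoff from any private, adaptive inspection of $k$ projects, less $2k+3$ times the largest weight.

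We then turn to correlation. In general it destroys every constant guarantee, and so does a single project that carries all the weight. Under a log-concave prior, though, full discovery secures $1/e$ of the optimum for any correlation and any nonnegative payoff over bundles. This covers the normal model of Sapiro-Gheiler (2022) with any number of projects. In that model, if weights are positive and all projects become strongly disfavored, the share obtained by the best sequential discovery rule tends to exactly $1/e$.

## 2. Related Literature

We take the game from Sapiro-Gheiler (2022), who describes it as a constrained version of Kamenica and Gentzkow (2011). That paper compares discovery rules with one another, gives partial results for $N$ projects, and leaves the sequential problem open. We compare discovery with the unconstrained optimum, which also bounds the value of sequencing. Kim, Kim, and Van Weelden (2023) solve a persuasion problem for an agenda setter with a one-dimensional policy. Our tests are upper-censorship signals, whose optimality in one dimension is studied by Kolotilin, Mylovanov, and Zapechelnyuk (2022). Our first benchmark uses the law-of-large-numbers logic of Jackson and Sonnenschein (2007), while our main result covers the priors for which that logic fails.

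A second literature compares simple and optimal mechanisms, as Babaioff, Immorlica, Lucier, and Weinberg (2020) do for selling many goods. Closest to our question are Jia, Wang, and Xu (2026), who compare separate and joint experiments on independent components of a state. They also pool sparsely, and obtain a guarantee of order $V^{2+\varepsilon}$ when the joint experiment yields $V$. We show that the choice of a bundle from many small projects makes the guarantee linear, and we find the constant. Chen, Lin, Tang, and Tucker-Foltz (2025) bound the loss from partitional signals by factors that grow with the dimension. Dughmi and Xu (2016) and Gradwohl, Hahn, Hoefer, and Smorodinsky (2020) give $1-1/e$ approximation algorithms when the receiver picks one of several independent actions.

The constant $1-1/e$ comes from a correlation gap (Agrawal, Ding, Saberi, and Ye, 2012; Yan, 2011), as it does in the adaptivity gap of Asadpour and Nazerzadeh (2016). Those results concern submodular objectives, and our principal's payoff is not one. Our new step is the sponsor bound, which reduces all $2^N$ approval constraints to a problem where the correlation gap applies.

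The constant $1/e$ comes from Grünbaum's (1960) inequality, which Caplin and Nalebuff (1991) apply to voting. For one project, our bound is a classical tail comparison due to Kemperman (see Bentkus, 2004). For many projects we combine persuasion duality (Dworczak and Kolotilin, 2024) with the fact that logit signals preserve log-concavity. Hua, Song, and Tudose (2026) use that fact in their work on Talagrand's convexity problem.

## 3. Model

A principal (she) and an agent (he) share a prior $F$ over the agent's values $v=(v_1,\dots,v_N)$ for $N$ projects. The means $\mu_i=\mathbb E[v_i]$ are finite. The principal has weights $w_i\ge0$ summing to one, the largest of which is $\delta$. For a vector $x$ and a bundle $S$ we write $x(S)=\sum_{i\in S}x_i$, and $x^+$ and $x^-$ for the coordinatewise positive and negative parts. The game runs as follows.

1. The principal publicly commits to an information policy.
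2. Its signals are publicly observed, giving a posterior mean $m$ of $v$.
3. The principal proposes a bundle $S$, which may be empty.
4. The agent approves if and only if $m(S)\ge0$.
5. The principal receives $w(S)$ after approval and zero otherwise.

Her payoff at $m$ is therefore $u(m)=\max\{w(S):m(S)\ge0\}$.

Under *design*, she may use any experiment on $v$. Every experiment leads to a random approved bundle $S$ that is *obedient*:
$$\mathbb E[v(S)\mid S]\ge0. \tag{1}$$
Conversely, any obedient $S$ can itself serve as the signal. The design payoff $V^*$ is thus the supremum of $\mathbb E[w(S)]$ subject to (1). We assume $V^*>0$ and set $n^*=V^*/\delta$.

A *project-by-project policy* is a finite sequence of public experiments, each on the value of one project. The next project, the next experiment and the decision to stop may depend on earlier signals. *Sequential discovery* is the special case in which each experiment reveals a value exactly. *Full discovery* reveals all values.

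We also need one intermediate rule. Write $v_i=Q_i(X_i)$, where $Q_i$ is nonincreasing and the rank $X_i$ is uniform on $(0,1)$, with ties broken by independent randomization. *Censored discovery* of project $i$ at rate $a_i\in[0,1]$ reports "pass" if $X_i\le a_i$ and reports $v_i$ otherwise. Rate zero is exact discovery and rate one is no discovery. The expected number of values withheld is $\sum_i a_i$.

## 4. Independent Projects

Throughout this section the values are independent. Two benchmarks first show when full discovery succeeds and when it fails. Theorem 1 then gives a rule that works in both situations, and Theorem 2 limits the number of tests. The main text explains the ideas, and Appendix A contains all proofs.

### 4.1 Benchmark Cases

The projects that the agent likes give the principal a budget, which she spends on *riders* that he dislikes. If the budget is predictable, bundling leaves little for design to add.

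**Proposition 1 (Predictable Upside).** *Let the values be independent and let $Z=\sum_i v_i^+$. Set $D=\mathbb E|Z-\mathbb EZ|/(2\,\mathbb EZ)$, with $D=0$ if $\mathbb EZ=0$. Full discovery yields at least $(1-D-6/\sqrt{n^*})\,V^*$.*

The quantity $D$ is small when many projects each contribute a little upside. It is close to one when the upside comes from a few moonshots, and then the conclusion changes.

**Proposition 2 (Moonshots).** *For every $\varepsilon>0$ and all large $N$, there is an independent prior such that, with equal weights:*

1. *design yields at least $1-\varepsilon$;*
2. *full discovery yields at most $\varepsilon$;*
3. *every project-by-project policy yields at most $1-1/e+\varepsilon$.*

The example has $J$ moonshots and many slightly costly riders. A moonshot is enormously valuable with a tiny probability and costly otherwise. Full discovery almost always shows that all have failed. A designer instead looks at all the moonshots and attaches the best one to the riders, choosing at random if all have failed. Being chosen is just good enough news to carry the proposal. A separate test can deliver the same news about a moonshot with probability about $1/J$. With probability about $1/e$, no such test succeeds.

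### 4.2 Approximate Optimality of Censored Discovery

We now show that this example is the worst case. Two objects describe the principal's problem. The first is the *surplus* of project $i$ at censoring rate $a$,
$$r_i(a)=\mathbb E[v_i^+]-\int_0^aQ_i(x)^-\,dx. \tag{2}$$
This is the project's expected upside, less the cost of the bad outcomes that pass along with it. The second is the *supply* of projects at budget $b\ge0$,
$$h(b)=\inf_{\lambda\ge0}\Big\{\lambda b+\sum_i\mathbb E\big[(w_i-\lambda v_i^-)^+\big]\Big\}. \tag{3}$$
It measures the expected weight that an expected budget $b$ can buy when project $i$ costs $v_i^-$.

Think of $a_i$ as the probability that project $i$ is the sponsor, in which case it provides the budget $r_i(a_i)/a_i$. If sponsors could take turns, the principal would solve
$$U=\max\Big\{h(0)+\sum_{i:\,a_i>0}a_i\Big[h\Big(\frac{r_i(a_i)}{a_i}\Big)-h(0)\Big]\ :\ a_i\ge0,\ \sum_ia_i\le1,\ r_i(a_i)\ge0\Big\}. \tag{4}$$
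This is a separable concave program in $N$ variables.

**Theorem 1 (Censored Discovery).** *Let the values be independent with finite means, and let $a$ solve (4). Censored discovery of all projects at rates $a$ withholds at most one value in expectation and yields at least*
$$\Big(1-\frac1e-\frac6{\sqrt{n^*}}\Big)V^*.$$
*The constant $1-1/e$ cannot be raised, even with equal weights, arbitrarily large $n^*$, and any project-by-project policy allowed.*

The bound has content once $n^*$ exceeds about 90, so it is a statement about large proposals. It is uniform over distributions, which may vary with $N$.

The main difficulty is to bound $V^*$. The usual relaxation replaces (1) by a single ex-ante constraint, but that is far too generous. Suppose one project is worth $H$ with probability $p$ and $-H$ otherwise, and all the others are riders with a small total cost. The relaxation approves the riders always, whereas no experiment approves them with probability above $2p$.

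We instead work inside each proposal. Conditional on its being made, the expected upsides of its members sum to at least their expected downsides. Draw one member with probability proportional to its upside, and credit it with the upside of the whole proposal. On average, each project is credited with exactly what it contributed. After paying its own downside, the chosen project retains enough to cover all members but the costliest. Every design can therefore be accounted for by a lottery over sponsors, which is what (4) describes.

Two losses remain. Separate tests make the sponsors pass independently, which costs the factor $1-1/e$. A designer can also try to deliver the budget just when riders happen to be cheap. With many independent projects the supply of cheap riders hardly varies, and this advantage is absorbed by the term $6/\sqrt{n^*}$.

The program also suggests why disfavored projects make useful trial balloons. The surplus $r_i(a)$ does not depend on how bad the negative outcomes that fail the test are. A project can therefore have an arbitrarily negative mean and still be the best sponsor.

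### 4.3 A Few Trial Balloons

Suppose now that only $k$ projects can be examined. We give the designer every other advantage. She inspects up to $k$ values privately, choosing each project in light of the previous results. She commits to an arbitrary random message about what she saw, and need not say which projects she inspected. Let $V_k^*$ be the supremum of her payoffs.

A *pass/fail test* publicly reports only whether one project's rank $X_i$ is below a given cutoff, that is, whether its value is high enough.

**Theorem 2 (Few Trial Balloons).** *Let the values be independent with finite means. For every $k\ge1$ there are at most $k+1$ pass/fail tests, with projects and cutoffs fixed in advance, that yield at least*
$$\Big(1-\frac1e\Big)V_k^*-(2k+3)\,\delta.$$

The result is informative when the tested projects are a small part of what is approved. Their role is then to sponsor a large package of untested riders. Secrecy lets a designer pass off an untested project as a promising one. She has only one sponsor at a time, however, so one extra test is enough to imitate this. The design in Proposition 2 inspects only the $J$ moonshots, so the constant cannot be raised uniformly in $k$.

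Consider a committee chair who can commission a handful of studies before assembling a large bill. If the assumptions of Theorem 2 fit, ordering the studies cleverly, keeping them confidential and merging them into one report can together raise her payoff by a factor of at most about $e/(e-1)\approx1.58$, provided the public alternative has one more study.

## 5. Extensions

Theorems 1 and 2 rely on small, independent projects. We first show that neither feature can simply be dropped. We then replace both with a condition on the shape of the prior.

### 5.1 Large or Correlated Projects

**Proposition 3 (Limits of Separate Tests).** *For every $\varepsilon>0$, there is an example of each of the following kinds in which every project-by-project policy yields at most $\varepsilon V^*$:*

1. *two independent projects with weights $(0,1)$;*
2. *correlated projects with equal weights and $n^*$ as large as desired.*

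In the first example, a moonshot must sponsor one important project that is only occasionally cheap. A designer saves the moonshot's surplus for those occasions. Separate tests need two rare events to coincide. In the second example, the important project is split into many perfectly correlated riders.

### 5.2 Log-Concave Priors

Call $F$ *log-concave* if it has a log-concave density on some affine subspace of $\mathbb R^N$. Normal priors with any covariance matrix qualify, as do uniform priors on convex bodies. We now let the principal receive any amount $W(S)\ge0$ when $S$ is approved, with $W(\emptyset)=0$, and define $V^*$ accordingly. This includes the cases of perfect complements and perfect substitutes.

**Theorem 3 (Correlated Projects).**

1. *If $F$ is log-concave, full discovery yields at least $V^*/e$. If $F$ is normal, then for every set $A$ of projects, discovering $A$ yields at least $1/e$ of the payoff from any experiment on $(v_i)_{i\in A}$.*
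2. *Let $W(S)=w(S)$ with all $w_i>0$. Let $F$ be normal with mean $t\mu$ and a fixed positive definite covariance matrix, where every $\mu_i<0$. As $t\to\infty$, the ratio of the best sequential discovery payoff to $V^*$ tends to $1/e$.*

Discovery risks *spoiling* a proposal that the agent would have accepted with less information. After an arbitrary signal, spoiling can be almost certain. But a nearly optimal design can be taken to choose proposals with logit probabilities, and then every posterior is log-concave. A log-concave variable is at least its mean with probability at least $1/e$. So each proposal survives full discovery with about that probability or more, however many other proposals there are.

Part 1 applies in particular to discovery of a single project. Part 2 shows that the worst case occurs in the normal model itself, and that sequencing does not avoid it. The theorem compares payoff levels, so it says little when favored projects already secure most of the weight without any information.

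## 6. Conclusion

Restricting a proposer to separate tests costs a bounded share of the value of design in two broad settings. With independent values, additive payoffs and large proposals, the sharp share she keeps is $1-1/e$, and she need withhold only one value on average. With log-concave values and arbitrary correlation, it is $1/e$, and she need withhold nothing. Two questions remain. Theorem 2 says little when the number of tests is comparable to the size of the proposal, since tests must then be divided between finding sponsors and screening riders. Our results also bound the value of sequential discovery without identifying its optimal order.

## Appendix A: Proofs

### Preliminaries

Write $\kappa=1-1/e$. Call $f:[0,\infty)\to[0,1]$ *admissible* if it is continuous, concave and nondecreasing. For nonnegative vectors $a$ and $b$, set
$$\Gamma_f(a,b)=f(0)+\sum_{i:\,a_i>0}a_i\big[f(b_i/a_i)-f(0)\big].$$
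The supply $h$ takes values in $[0,1]$ and is an infimum of nondecreasing affine functions. It is therefore concave, nondecreasing and upper semicontinuous, hence admissible. Program (4) maximizes the continuous function $\Gamma_h(a,r(a))$ over a nonempty compact set, so it has a solution.

For costs $c\in\mathbb R_+^N$ and a budget $b\ge0$, linear programming duality gives
$$K(c,b):=\max\{w\cdot y:\ y\in[0,1]^N,\ c\cdot y\le b\}=\min_{\lambda\ge0}\Big\{\lambda b+\sum_i(w_i-\lambda c_i)^+\Big\}.$$
The function $K$ is nonincreasing in $c$ and admissible in $b$, and $w(S)\le K(c,c(S))$ for every $S$. Some optimal $y$ has at most one fractional coordinate, so some bundle with $c(S)\le b$ has $w(S)\ge K(c,b)-\delta$. Taking $c=m^-$ and adding all projects with $m_i\ge0$ to this bundle gives
$$u(m)\ge K\Big(m^-,\sum_im_i^+\Big)-\delta. \tag{5}$$

Because $Q_i^-$ is nondecreasing, any random variable $\varphi\in[0,1]$ with mean $a$ satisfies
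$$\mathbb E[\varphi\,v_i^-]\ge\int_0^aQ_i(x)^-\,dx. \tag{6}$$
Finally, for nonnegative numbers $x_i$,
$$\Big(1-\sum_ix_i\Big)^+\le\prod_i\big(1-\min\{x_i,1\}\big). \tag{7}$$

**Lemma 1 (Sponsors).** *Let $x$ be an integrable random vector and $S$ a random bundle with $\mathbb E[x(S)\mid S]\ge0$. There are a bundle $S'\subseteq S$ omitting at most one project, random variables $d_i\ge0$ with $\sum_id_i\le1$, and numbers $b_i\ge0$ such that, with $a_i=\mathbb E[d_i]$,*
$$\mathbb E[x_i^+]-\mathbb E[d_ix_i^-]\ge b_i\quad\text{for every }i, \tag{8}$$
$$\mathbb E\big[f(x^-(S'))\big]\le\Gamma_f(a,b)\quad\text{for every admissible }f. \tag{9}$$

*Proof.* Define the following functions of $S$:
$$g_i=\mathbf 1\{i\in S\}\,\mathbb E[x_i^+\mid S],\qquad \ell_i=\mathbf 1\{i\in S\}\,\mathbb E[x_i^-\mid S],\qquad G=\sum_ig_i.$$
The hypothesis says that $G\ge\sum_i\ell_i$. Obtain $S'$ by removing from $S$, if it is nonempty, a project with the largest $\ell_i$. Then
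$$B:=\mathbb E[x^-(S')\mid S]=\sum_i\ell_i-\max_i\ell_i.$$
Let $d_i=g_i/G$ if $G>0$ and $d_i=0$ otherwise, and let $b_i=\mathbb E[d_iB]$.

In both cases
$$g_i-d_i\ell_i=d_i(G-\ell_i)\ge d_iB.$$
We have $\mathbb E[g_i]\le\mathbb E[x_i^+]$. We also have $\mathbb E[d_i\ell_i]=\mathbb E[d_ix_i^-]$, because $d_i$ is a function of $S$ that vanishes when $i\notin S$. This proves (8).

If $B>0$ then $G>0$, so $\sum_id_i=1$. Hence
$$\mathbb E[f(x^-(S'))]\le\mathbb E[f(B)]=f(0)+\sum_i\mathbb E\big[d_i\,(f(B)-f(0))\big]\le\Gamma_f(a,b).$$
The first inequality is Jensen's, conditional on $S$. The second is Jensen's under the probability measure with density $d_i/a_i$, for each $i$ with $a_i>0$. ∎

**Lemma 2 (Censoring).** *Suppose $a>0$ and $r_i(a)\ge0$. Let $m_i$ be the posterior mean under censored discovery at rate $a$, and let $z$ be its value after a pass. Then $z\ge\mu_i^+$ and $m_i^-\le v_i^-$. Moreover, $\mathbb E[\min\{m_i^+/t,1\}]$ is at least $a$ if $0<t\le z$, and equals $r_i(a)/t$ if $t>z$.*

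*Proof.* We have $z=a^{-1}\int_0^aQ_i$, so $z\ge\mu_i$ and $m_i\le z$.

If $Q_i\ge0$ on $(0,a)$, then $z\ge0$ and $\mathbb E[m_i^+]=\mathbb E[v_i^+]=r_i(a)$. Otherwise $Q_i<0$ on $(a,1)$, so $az=r_i(a)\ge0$ and again $\mathbb E[m_i^+]=r_i(a)$.

Since $m_i$ equals either $z\ge0$ or $v_i$, we have $m_i^-\le v_i^-$. If $t\le z$, the minimum equals one after every pass. If $t>z$, it always equals $m_i^+/t$. ∎

The next lemma is the form of the correlation gap that we need.

**Lemma 3 (Independent Sponsors).** *Let $a,b\ge0$ with $\sum_ia_i\le1$. Let $Z\ge0$ be a random variable such that*
$$\mathbb E[(1-Z/t)^+]\le\prod_i\big(1-\min\{a_i,b_i/t\}\big)\quad\text{for all }t>0. \tag{10}$$
*Then $\mathbb E[f(Z)]\ge\kappa\,\Gamma_f(a,b)$ for every admissible $f$.*

*Proof.* Fix $t$ and let $s=\sum_i\min\{a_i,b_i/t\}\le1$. By (10),
$$\mathbb E[\min\{Z,t\}]\ge t(1-e^{-s})\ge\kappa ts=\kappa\sum_{i:\,a_i>0}a_i\min\{b_i/a_i,t\}.$$
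Let $\nu$ be the measure on $(0,\infty)$ for which $\nu((t,\infty))$ is the right derivative of $f$ at $t$. Then $f(y)=f(0)+\int\min\{y,t\}\,\nu(dt)$. Integrating the last display against $\nu$ and using $f(0)\ge0$ gives the claim. ∎

The budget is correlated with the costs $v^-$, so we need to compare $K(v^-,b)$ with $h(b)$ at all budgets at once. We use symmetrization with an offset, as in Liang, Rakhlin, and Sridharan (2015).

**Lemma 4 (Stable Supply).** *Let the values be independent and let $\gamma\in(0,1)$. There are random variables $\Delta,\Delta'\ge0$, each with mean at most $\delta/\gamma$, such that for all $b\ge0$,*
$$(1-\gamma)K(v^-,b)\le(1+\gamma)h(b)+\Delta,\qquad(1-\gamma)h(b)\le(1+\gamma)K(v^-,b)+\Delta'.$$

*Proof.* Let $\xi_i(\lambda)=(w_i-\lambda v_i^-)^+$ and $\xi=\sum_i\xi_i$. Define
$$\Delta=\sup_{\lambda\ge0}\big[(1-\gamma)\xi(\lambda)-(1+\gamma)\mathbb E\xi(\lambda)\big]^+,\qquad\Delta'=\sup_{\lambda\ge0}\big[(1-\gamma)\mathbb E\xi(\lambda)-(1+\gamma)\xi(\lambda)\big]^+.$$
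For each $\lambda$ we have $(1-\gamma)(\lambda b+\xi(\lambda))\le(1+\gamma)(\lambda b+\mathbb E\xi(\lambda))+\Delta$. Taking infima over $\lambda$ gives the first inequality, and the second follows in the same way.

Let $\xi'$ be built from an independent copy $v'$ of $v$. By Jensen's inequality, both $\mathbb E\Delta$ and $\mathbb E\Delta'$ are at most
$$\mathbb E\sup_\lambda\Big[\sum_i\big((\xi_i-\xi_i')-\gamma(\xi_i+\xi_i')\big)\Big]^+.$$
By independence, swapping $v_i$ with $v_i'$ for any set of indices preserves the joint law. So we may multiply each difference $\xi_i-\xi_i'$ by an independent fair sign $\epsilon_i$. Separating the two copies bounds the last display by
$$2\,\mathbb E\sup_\lambda\Big[\sum_i(\epsilon_i-\gamma)\,\xi_i(\lambda)\Big]^+.$$

Condition on $v$, discard the projects with zero weight, and order the rest by increasing $v_i^-/w_i$. For every $\lambda$, the numbers $\xi_i(\lambda)/w_i$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts therefore bounds the supremum by
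$$M=\max_{j\ge0}\sum_{i\le j}(\epsilon_i-\gamma)w_i.$$
For $\theta=2\gamma/\delta$,
$$\mathbb E\big[e^{\theta(\epsilon_i-\gamma)w_i}\big]\le e^{\theta^2w_i^2/2-\theta\gamma w_i}\le1.$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(M\ge y)\le e^{-\theta y}$. Hence $\mathbb E[M]\le\delta/(2\gamma)$. ∎

**Lemma 5 (Comparison with Design).** *Let the values be independent. Suppose a policy has posterior means with $m_i^-\le v_i^-$ for every $i$, and that $Z=\sum_im_i^+$ satisfies $\mathbb E[h(Z)]\ge\beta U$ for some $\beta\in[0,1]$. Then the policy yields at least $(\beta-6/\sqrt{n^*})\,V^*$.*

*Proof.* The claim is trivial if $n^*<36$. Otherwise let $\gamma=1/\sqrt{2n^*}$ and $q=(1-\gamma)/(1+\gamma)$.

Take any obedient $S$ and apply Lemma 1 with $x=v$. By (6) and (8), $r_i(a_i)\ge b_i\ge0$. So $a$ is feasible in (4), and (9) gives $\mathbb E[h(v^-(S'))]\le U$. We also have $w(S)\le\delta+K(v^-,v^-(S'))$. Lemma 4 then gives
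$$q\,\mathbb E[w(S)]\le q\delta+U+\frac{\delta}{\gamma(1+\gamma)}\le U+\frac\delta\gamma.$$
Thus $U\ge qV^*-\delta/\gamma$.

By (5), the assumption $m^-\le v^-$ and Lemma 4, the given policy yields at least
$$\mathbb E[K(v^-,Z)]-\delta\ \ge\ q\,\mathbb E[h(Z)]-\frac{\delta}{\gamma(1+\gamma)}-\delta\ \ge\ q\beta U-\frac\delta\gamma-\gamma\delta.$$
Since $q^2\ge1-4\gamma$ and $\delta=V^*/n^*$, this is at least
$$\beta V^*-4\gamma V^*-\frac{2\delta}\gamma-\gamma\delta=\Big(\beta-\frac{4\sqrt2+1/(\sqrt2\,n^*)}{\sqrt{n^*}}\Big)V^*\ge\Big(\beta-\frac6{\sqrt{n^*}}\Big)V^*.\qquad∎$$

### Proof of Proposition 1

For $a$ feasible in (4), concavity of $h$ and $r_i(a_i)\le\mathbb E[v_i^+]$ give $\Gamma_h(a,r(a))\le h(\mathbb EZ)$. So $U\le h(\mathbb EZ)$.

If $\mathbb EZ>0$, concavity and $h(0)\ge0$ give $h(Z)\ge\min\{Z/\mathbb EZ,1\}\,h(\mathbb EZ)$, and this minimum has mean $1-D$. Hence $\mathbb E[h(Z)]\ge(1-D)U$, which also holds when $\mathbb EZ=0$. Apply Lemma 5 with $m=v$. ∎

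### Proof of Proposition 2

Fix $J$, $c>0$ and $p\in(0,1)$. Each of $J$ moonshots is worth $H$ with probability $p$ and $-1$ otherwise, where
$$H+1=\frac{1+c}{1-(1-p)^J}.$$
Each of the other $N-J$ projects is worth $-c/(N-J)$ with certainty.

Propose all riders together with one moonshot, chosen uniformly among those with the highest value. By symmetry, its expected value given its identity is $(H+1)(1-(1-p)^J)-1=c$. This proposal is obedient, so $V^*\ge1-J/N$. Full discovery yields zero unless some moonshot succeeds, so its payoff is at most $Jp$.

For project-by-project policies we use a separately concave bound, in the manner of Aumann and Hart (1986). Let $\pi_i$ be the posterior probability that moonshot $i$ succeeds. A nonempty bundle is approved only if $(H+1)\pi_i\ge1$ for some $i$. The payoff is therefore at most
$$\Psi(\pi)=1-\prod_{i\le J}\big(1-\min\{(H+1)\pi_i,1\}\big).$$
An experiment on one project keeps the posterior independent across projects. It changes at most one $\pi_i$ and preserves its mean. Since $\Psi$ is concave in each coordinate, $\Psi(\pi)$ is a supermartingale, and the policy yields at most $\Psi(p,\dots,p)$.

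For $J>1+c$, this bound tends to $1-(1-(1+c)/J)^J$ as $p\to0$. Choose $c$ small, then $J$ large, then $p$ small, and finally $N$ large. ∎

### Proof of Theorem 1

Let $a$ solve (4), let $b_i=r_i(a_i)$, and let $m$ be the posterior mean under censored discovery at rates $a$. The expected number of values withheld is $\sum_ia_i\le1$.

By independence, each $m_i$ depends only on the report about project $i$, and the $m_i$ are independent. Lemma 2 gives $m_i^-\le v_i^-$ and
$$\mathbb E[\min\{m_i^+/t,1\}]\ge\min\{a_i,b_i/t\}\quad\text{for all }t>0.$$
Both statements are trivial when $a_i=0$.

By (7) and independence, $Z=\sum_im_i^+$ satisfies (10). Lemma 3 gives $\mathbb E[h(Z)]\ge\kappa U$, and Lemma 5 gives the bound. Sharpness follows from Proposition 2, in which $n^*\ge(1-\varepsilon)N$. ∎

### Proof of Theorem 2

*Step 1: bounding the private policy.* Fix a private policy whose approved bundle $S$ has $\mathbb E[w(S)]\ge V_k^*-\delta/e$. Let $T$ be the set of inspected projects, $I_i=\mathbf 1\{i\in T\}$ and $y_i=\mathbb E[I_i]$. Then $\sum_iy_i\le k$.

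Whether $i$ is ever inspected is determined by the other values and the principal's randomization. So $I_i$ is independent of $v_i$. Her own final posterior mean is $x_i=I_iv_i+(1-I_i)\mu_i$. Since $S$ depends only on her information, $\mathbb E[x(S)\mid S]=\mathbb E[v(S)\mid S]\ge0$.

Apply Lemma 1 to $x$, and let $f=K(\mu^-,\cdot)$. Because $x_i=\mu_i$ outside $T$,
$$w(S)\le(k+1)\delta+w(S'\setminus T)\le(k+1)\delta+f(x^-(S')).$$
By (9),
$$\Gamma_f(a,b)\ge\mathbb E[w(S)]-(k+1)\delta. \tag{11}$$

*Step 2: a public test for each project.* If $a_i=0$, set $\hat y_i=0$. Otherwise set
$$\hat y_i=\min\{1,y_i+a_i\},\qquad\alpha_i=a_i/\hat y_i\in(0,1].$$
Then $\sum_i\hat y_i\le k+1$. Fix a project with $a_i>0$ and drop the subscript.

Let $s=\mathbb E[d(1-I)]$, so that $s\le\min\{a,1-y\}=\hat y-y$. The variable $\varphi=(\mathbb E[dI\mid v]+s)/\hat y$ has mean $\alpha$. It lies in $[0,1]$ because $\mathbb E[I\mid v]=y$. By (6),
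$$\hat y\,r(\alpha)\ge\hat y\,\mathbb E[v^+]-\mathbb E[dIv^-]-s\,\mathbb E[v^-].$$
Inequality (8) reads
$$b\le y\,\mathbb E[v^+]+(1-y)\mu^+-\mathbb E[dIv^-]-s\mu^-.$$
Subtracting, and using $\mathbb E[v^+]-\mu^+=\mathbb E[v^-]-\mu^-\ge0$, we get
$$\hat y\,r(\alpha)+(1-\hat y)\mu^+-b\ \ge\ (\hat y-y-s)\big(\mathbb E[v^+]-\mu^+\big)\ \ge\ 0. \tag{12}$$
It follows that $r(\alpha)\ge\mu^+$. Indeed, if $\mu\ge0$ then $r(\alpha)\ge r(1)=\mu$, and if $\mu<0$ then (12) gives $r(\alpha)\ge0$.

Let the test pass when the rank is at most $\alpha'=\max\{\alpha,\mathbb P(v\ge0)\}$. Then $r(\alpha')=r(\alpha)$. All failing values are negative, so $m^+$ is the same as under censored discovery at rate $\alpha'$, and Lemma 2 applies to it. For $t>0$ define
$$c^1=\mathbb E[\min\{m^+/t,1\}],\qquad c^0=\min\{\mu^+/t,\,c^1\}.$$
Let $z$ be the posterior mean after a pass. If $t\le z$, then $\hat yc^1\ge\hat y\alpha=a$. If $t>z$, then $c^1=r(\alpha)/t$ and $c^0=\mu^+/t$, so (12) applies. In either case,
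$$\hat y\,c^1+(1-\hat y)\,c^0\ge\min\{a,b/t\}. \tag{13}$$
For projects with $a_i=0$, put $c_i^1=c_i^0=0$, so that (13) holds for them too.

*Step 3: choosing the tested set.* We use randomized pipage rounding (Ageev and Sviridenko, 2004; Srinivasan, 2001). Start from $\hat y$. While two coordinates are fractional, raise one and lower the other by the same amount until one of them reaches 0 or 1, choosing the direction at random so that means are preserved. If one fractional coordinate remains, round it at random, again preserving its mean. The result is the indicator of a random set $A$ with $|A|\le k+1$. We draw $A$ independently of $v$, and its law does not depend on $t$.

For fixed $t$, consider
$$P(\eta)=\prod_i\big(1-c_i^0-\eta_i(c_i^1-c_i^0)\big),\qquad\eta\in[0,1]^N.$$
Each factor is nonnegative and nonincreasing in its own coordinate. So $P$ is concave along each rounding direction, and it is affine in each single coordinate. Hence $\mathbb E[P(\mathbf 1_A)]\le P(\hat y)$.

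Announce $A$, run its tests, and let $Z=\sum_im_i^+$, where $m_i=\mu_i$ outside $A$. By (7), independence and (13),
$$\mathbb E[(1-Z/t)^+]\le\mathbb E[P(\mathbf 1_A)]\le P(\hat y)\le\prod_i\big(1-\min\{a_i,b_i/t\}\big).$$
Lemma 3 gives $\mathbb E[f(Z)]\ge\kappa\,\Gamma_f(a,b)$.

*Step 4: the proposal.* Choose a bundle $R$ with $\mu^-(R)\le Z$ and $w(R)\ge f(Z)-\delta$. Propose $R\setminus A$ together with all projects that have $m_i\ge0$. This proposal is approved, and its weight is at least $f(Z)-(k+2)\delta$. By (11), the expected payoff is at least
$$\kappa\big(V_k^*-\delta/e-(k+1)\delta\big)-(k+2)\delta\ \ge\ \kappa V_k^*-(2k+3)\delta.$$
Some realization of $A$ does at least as well as this average. ∎

### Proof of Proposition 3

Fix $p\in(0,1/4)$. A moonshot is worth $4/p-1$ with probability $p^2$ and $-1$ otherwise. An independent variable $Y$ equals $-1$ with probability $p$ and $-1/p$ otherwise. For part 1, there is one rider, with value $Y$ and weight one. For part 2, there are $N-1$ riders, each with value $Y/(N-1)$, and all weights are $1/N$.

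Propose everything when $Y=-1$ or the moonshot succeeds, and nothing otherwise. On this event, the moonshot contributes at least $p^2(4/p-1)-p$ to the agent's ex-ante payoff, and the riders contribute at least $-2p$. The sum is $p-p^2>0$. So the proposal is obedient and $V^*\ge p$.

Let $\chi-1$ be the moonshot's posterior mean, so that $\chi\ge0$ and initially $\chi=4p$. Let $\pi$ be the posterior probability that $Y=-1$.

- If $\pi\ge1/2$, the fraction of riders approved is at most $\mathbf 1\{\chi\ge1\}\le2\pi\chi$.
- If $\pi<1/2$, the riders' total expected cost is at least $1/(2p)$, so this fraction is at most $2p\chi$.

The fraction is thus always at most $2\chi(\pi+p)$. A single-project experiment keeps the moonshot and $Y$ independent and moves only one of $\chi$ and $\pi$. So this bound is a martingale, with initial value $16p^2$.

Every project-by-project policy therefore yields at most $16p^2$ in part 1, and at most $16p^2+1/N$ in part 2. In part 2 we have $n^*\ge pN$. Take $p$ small and then $N$ large. ∎

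### Proof of Theorem 3

We use two published facts. Linear images of log-concave distributions are log-concave (Prékopa, 1973). A real log-concave variable $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).

*Part 1.* Fix $\varepsilon>0$. For multipliers $\lambda_S\ge0$, one for each bundle, let
$$L(\lambda)=\varepsilon\,\mathbb E\Big[\log\sum_S\exp\Big(\frac{W(S)+\lambda_Sv(S)}\varepsilon\Big)\Big]+\varepsilon\sum_S\lambda_S.$$
The first term is at least $\mathbb E[\max_S\{W(S)+\lambda_Sv(S)\}]$. This is nonnegative because of the empty bundle, and it is at least $V^*$ by (1). So $L\ge V^*$, and $L$ tends to infinity with $\lambda$. Since $v$ is integrable, $L$ is continuously differentiable. Let $\lambda$ minimize it, and define
$$\pi_S(v)=\frac{\exp\big((W(S)+\lambda_Sv(S))/\varepsilon\big)}{\sum_R\exp\big((W(R)+\lambda_Rv(R))/\varepsilon\big)},\qquad q_S=\mathbb E[\pi_S(v)].$$
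The first-order conditions are $\mathbb E[\pi_S(v)\,v(S)]+\varepsilon\ge0$, with equality if $\lambda_S>0$.

For each $v$, the quantity inside the expectation in $L$, multiplied by $\varepsilon$, equals $\sum_S\pi_S(v)(W(S)+\lambda_Sv(S))$ plus $\varepsilon$ times the entropy of $\pi(v)$. The terms involving $\lambda$ cancel by the first-order conditions, and the entropy is at most $N\log2$. Therefore
$$V^*\le L(\lambda)\le\sum_Sq_SW(S)+\varepsilon N\log2. \tag{14}$$

The function $\log\pi_S$ is an affine function minus a convex one. So the posterior $\pi_S\,dF/q_S$ is log-concave, and so is the law of $v(S)$ under it. If $q_S\ge\sqrt\varepsilon$, the mean of that law is at least $-\varepsilon/q_S\ge-\sqrt\varepsilon$. Hence
$$\mathbb E\big[\pi_S(v)\,\mathbf 1\{v(S)\ge-\sqrt\varepsilon\}\big]\ge q_S/e.$$
Let $u_\varepsilon(v)=\max\{W(S):v(S)\ge-\sqrt\varepsilon\}$. Then
$$u_\varepsilon(v)\ge\sum_S\pi_S(v)\,W(S)\,\mathbf 1\{v(S)\ge-\sqrt\varepsilon\}.$$
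Treating the bundles with $q_S<\sqrt\varepsilon$ separately in (14), we obtain
$$V^*\le e\,\mathbb E[u_\varepsilon(v)]+\sqrt\varepsilon\sum_SW(S)+\varepsilon N\log2.$$
As $\varepsilon\downarrow0$, $u_\varepsilon(v)$ decreases to the payoff from full discovery at $v$. Bounded convergence gives the first claim.

For the second claim, write $v_A=(v_i)_{i\in A}$ and let $\tilde v=\mathbb E[v\mid v_A]$. This vector is normal, hence log-concave. Any experiment on $v_A$ induces the same posterior means for $v$ and for $\tilde v$, and discovering $A$ reveals $\tilde v$. Apply the first claim to $\tilde v$.

*Part 2.* Let $\sigma(S)$ be the standard deviation of $v(S)$, and let $\zeta>0$ be the minimum of $-\mu(S)/\sigma(S)$ over nonempty $S$. Let $\mathcal M$ be the set of minimizers and $W_0=\sum_{S\in\mathcal M}w(S)>0$. Put $s=t\zeta$ and $p=\Phi(-s)$, where $\Phi$ is the standard normal distribution function.

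Sequential discovery ends with some set $A$ revealed and posterior mean $\mathbb E[v\mid v_A]$. For fixed $A$, the variable $\mathbb E[v(S)\mid v_A]$ equals $v(S)$ if $S\subseteq A$. Otherwise it is normal with the same mean and strictly smaller variance, by positive definiteness. A union bound over $A$ shows that a nonempty bundle $S$ is ever acceptable with probability at most $(1+o(1))p$ if $S\in\mathcal M$, and $o(p)$ otherwise. So every sequential discovery rule yields at most $(W_0+o(1))p$, uniformly over rules.

Now fix $c\in(0,1)$. For $S\in\mathcal M$, write $v(S)=\sigma(S)(Y_S-s)$ with $Y_S$ standard normal, and let $E_S=\{Y_S\ge s-c/s\}$. By the normal tail estimate, $\mathbb P(E_S)=(e^c+o(1))p$. Conditional on $E_S$, the nonnegative variable $s(Y_S-s)+c$ converges in distribution to a unit exponential.

For distinct $S,R\in\mathcal M$, the variables $Y_S$ and $Y_R$ have a fixed correlation below one. Bounding the tail of their sum gives $\mathbb P(E_S\cap E_R)=o(p)$.

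Propose $S$ when $E_S$ is the only one of these events that occurs, and propose nothing in all other cases. Removing the overlaps changes neither limit above. By Fatou's lemma, the mean of $s(Y_S-s)+c$ given the proposal $S$ has limit inferior at least $1>c$. So the policy is obedient for large $t$, and $V^*\ge(e^c+o(1))W_0\,p$.

The ratio in the statement therefore has limit superior at most $e^{-c}$ for every $c<1$. By part 1 it is always at least $1/e$. ∎
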